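\documentclass{article}
\usepackage{geometry, amsmath, amsfonts, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}

\title{Binary preimages under any fixed filter in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A scan of a binary matrix records the number of ones under each translate of a window. Frosini and Nivat showed that a matrix with a given scan can be found in polynomial time when the window is a fixed rectangle. We prove this for every fixed window, and more generally for every fixed integer filter. The algorithm allows any set of entries to be prescribed, and it counts the solutions exactly. Its analysis rests on the positivity of Schur polynomials. In contrast, the three-dimensional problem is NP-complete already for the $2\times2\times2$ collapsing sum.
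\end{abstract}

\section{Introduction}

A filter blurs an image by replacing each entry with a weighted sum of its neighbors. One of the simplest is the collapsing sum, which adds the entries of each $2\times2$ block and whose iterates are the discrete Gaussian filters. Dillon \cite{dillon} determined when a partial matrix can be completed to have a given collapsing sum, and in how many ways. His entries range over an abelian group, which makes the problem linear. The tomographical problem that motivates his work goes back to Nivat \cite{nivat} and asks for entries in $\{0,1\}$. We solve this binary problem for all integer filters.

We index an $m\times n$ matrix by the lattice points of the rectangle $R=[0,m-1]\times[0,n-1]$. A \textit{filter} is a nonzero Laurent polynomial $f=\sum_{a\in\Z^2}f_at^a$ in $t=(t_1,t_2)$ with integer coefficients. It acts by
\[ (fX)(z)=\sum_a f_aX(z+a). \]
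The \textit{scan} $fX$ of a matrix $X$ consists of these values at all $z$ with $z+\supp f\subseteq R$. The collapsing sum is $(1+t_1)(1+t_2)$, and a window $P\subseteq\Z^2$ corresponds to $\sum_{a\in P}t^a$. A \textit{partial matrix} has entries in $\{0,1,\ast\}$, and a \textit{binary completion} replaces each $\ast$ by $0$ or $1$.

\begin{question}\label{q}
Given a partial matrix $A$ and an array $B$, can we efficiently decide whether $A$ has a binary completion $X$ with $fX=B$? Can we tell whether it is unique, or count all such completions?
\end{question}

The closest earlier results concern rectangular windows. Frosini and Nivat \cite{frosini-nivat} gave a polynomial-time reconstruction algorithm for each fixed rectangle. Babenko \cite{babenko} gave one for the $2\times2$ window. He also showed that the $2\times3$ problem is NP-complete for nonnegative integer entries with given upper bounds. For diamonds, Battaglino, Frosini, and Rinaldi \cite{bfr} proved a decomposition theorem for configurations whose scan is constant. Bar-Noy et al.\ \cite{barnoy} studied a real-valued version on graphs. We know of no earlier polynomial-time algorithm for general windows.

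There is reason to expect general windows to be harder. Two matrices with the same rectangular scan differ by a sum of functions that are periodic in two directions, whereas an arbitrary filter can have any number of such directions \cite{kari-szabados}. With three, intricate solutions appear. For example, $(1-t_1)(1-t_2)(t_1-t_2)$ annihilates the binary matrix $\lfloor(i+j)\alpha\rfloor-\lfloor i\alpha\rfloor-\lfloor j\alpha\rfloor$ for every real $\alpha$ \cite{kari-szabados}. In reconstruction from line sums, passing from two directions to three makes the problem NP-complete \cite{ggp}. Our main theorem shows that no such jump occurs for scans.

\begin{theorem}\label{thm:main}
For every filter $f$ there is a deterministic polynomial-time algorithm that, given a partial matrix $A$ and an integer array $B$, computes the number of binary completions $X$ of $A$ with $fX=B$.
\end{theorem}

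This answers every part of Question~\ref{q}. By prescribing entries one at a time, we can also construct a solution, sample one uniformly, or list all solutions with polynomial delay. Our second theorem shows that, unless $\mathrm{P}=\mathrm{NP}$, we can neither raise the dimension nor let the filter vary.

\begin{theorem}\label{thm:hard}
The following problems are NP-complete.
\begin{enumerate}
\item[(a)] Decide whether there is a three-dimensional binary array with given $2\times2\times2$ block sums.
\item[(b)] Given $q$, decide whether a partial matrix has a binary completion with given $2\times q$ block sums.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:kernel} we use the periodic decomposition of Kari and Szabados to replace the entries of $X$ by integer weights on lines. Section~\ref{sec:signs} contains the main idea: if two solutions have different weights on a family of parallel lines but share a few moments, then both solutions are constant along several of these lines, except near the boundary. Frosini and Nivat's use of constant rows and columns of subgrids is a two-direction precursor. In Section~\ref{sec:separate} we deduce that $O(\log n)$ bits of information suffice to decouple crossing lines. This bounds the rank of certain matrices, and in Section~\ref{sec:completion} the rank bound becomes an algorithm. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

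\section{Kernel of a filter}\label{sec:kernel}

Fix $f$. Constants, including those in $O(\cdot)$, depend only on $f$. We draw the first coordinate horizontally and assume, transposing if necessary, that $m\le n$. If $m$ is bounded, a transfer matrix counts the solutions, so we assume that $m$ exceeds a large constant. Let $R[w]$ be the set of lattice points of $R$ at distance at least $w$ from its boundary.

The first lemma is a local form of a theorem of Kari and Szabados \cite{kari-szabados}. We include a proof, which combines their dilation argument with the averaging used by Greenfeld and Tao \cite{greenfeld-tao}.

\begin{lemma}\label{lem:ks}
There are positive integers $N,w_1$ and pairwise nonparallel primitive vectors $v_1,\dots,v_r$, with $r\ge2$, such that $g=\prod_k(t^{Nv_k}-1)$ has the following property. If two binary arrays $X,X'$ on the square $z+[-w_1,w_1]^2$ have the same scan, then $(gX)(z)=(gX')(z)$.
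\end{lemma}
\begin{proof}
We may assume $f_0\ne0$. Let $D\colon\Z^2\to\{0,\pm1\}$ satisfy $fD=0$, and put $F=\sum|f_a|$. If $f(t^d)D=0$ and $p>F$ is prime, then $f(t^{pd})D\equiv f(t^d)^pD=0\pmod p$. The left side is bounded by $F$, so it vanishes. Hence $f(t^{1+iq})D=0$ for $q=F!$ and all $i\ge0$.

Average these equations over $0\le i<K$, and let $K\to\infty$ along a subsequence on which every $K^{-1}\sum_{i<K}t^{(1+iq)a}D$ with $a\in\supp f$ converges pointwise. The limit is $D$ for $a=0$ and is $qa$-periodic otherwise. Thus $D$ is a sum of functions with periods $qa$, where $a\in\supp f\setminus\{0\}$. Choose $N$ and at least two vectors $v_k$ so that each of these periods has some $Nv_k$ as an integer multiple. Then $gD=0$. Since $g$ does not depend on $D$, compactness provides $w_1$.
\end{proof}

We take $w_1$ large enough that $[-w_1,w_1]^2$ contains the supports of $g$ and of each $g_k=g/(t^{Nv_k}-1)$. For each $z\in R[w_1]$, a search of constant size either shows that $fX=B$ has no binary solution or finds a number $B'(z)$ equal to $(gX)(z)$ for every binary solution. We assume the latter.

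\begin{definition}
Let $\pi_k(z)=\det(v_k,z)$. A line parallel to $v_k$ has \textit{direction} $k$, and its \textit{position} is the value of $\pi_k$ on it. A \textit{$k$-thread} is a coset of $\Z Nv_k$ in $\Z^2$, so each lattice line of direction $k$ carries $N$ threads. A \textit{weighting} $u$ assigns a number to each $k$-thread with position in $\pi_k(R)$, for every $k$. We write $u_k$ for the resulting $Nv_k$-periodic function on $\Z^2$, extended by zero, and $\Sigma u$ for the restriction of $u_1+\dots+u_r$ to $R$. A \textit{local equation} is a linear equation in the weights of threads of one direction whose positions differ by $O(1)$.
\end{definition}

\begin{proposition}\label{prop:normal}
The binary solutions of $fX=B$ can be partitioned into $n^{O(1)}$ possibly empty classes with the following property. For each class we can compute, in polynomial time, a rational matrix $X_0$, a bound $M=n^{O(1)}$, and a list of local equations such that
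\[ u\longmapsto X_u:=X_0+\Sigma u \]
is a bijection onto the class from the set of integer weightings that are bounded by $M$, satisfy the local equations, and make $X_u$ binary.
\end{proposition}
\begin{proof}
On each $k$-thread $T$ that meets $R[w_1]$, fix a point $z_T\in R[w_1]$. Given a matrix $X$, let $h_k$ be the function equal to $(g_kX)(z_T)$ on each such $T$ and to zero on all other $k$-threads. Consider the $Nv_k$-periodic functions that vanish when $\pi_k$ is sufficiently negative. Each factor $t^{Nv_j}-1$ of $g_k$ acts invertibly on them, the inverse being a summation along $j$-threads. So there is a unique such function $\Phi_kX$ with $g_k\Phi_kX=h_k$. Restricting these functions gives a weighting $\Phi X$, and we set $\Psi X=X-\Sigma\Phi X$. Both maps are linear. For binary $X$, the entries of $\Phi X$ and $\Psi X$ are integers bounded by some $M=O(n^{r-1})$.

Let $w$ be a large constant. An \textit{end thread} is a $k$-thread whose position lies in $\pi_k(R)$ within $w$ of an endpoint. Let $\chi(X)$ list the values of $\Phi X$ on the end threads and the entries of $\Psi X$ in the four $w\times w$ corner squares of $R$. This list has bounded length. We claim that, for a rational matrix $D$ and $\delta=\Phi D$,
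\begin{equation}\label{eq:claim}
fD=0,\quad gD=0\text{ on }R[w_1],\quad\chi(D)=0
\qquad\Longrightarrow\qquad f\delta_k=0\text{ for all }k,\quad\Psi D=0.
\end{equation}
The constants $w_2,w_3$ in the proof of this claim do not depend on $w$.

The polynomial $g_k$ has a single term on which $\pi_k$ is largest and a single term on which it is smallest. Also, $h_k(z)=0$ whenever $\pi_k(z+\supp g_k)\not\subseteq\pi_k(R)$. The zeros of $\Phi_kD$ on the end threads therefore propagate outward, and $\Phi_kD=\delta_k$ on all of $\Z^2$. Since $gD=0$, the function $g_kD$ is constant along $k$-threads in $R[w_1]$. Thus $g_k\delta_k=g_kD$ on $R[w_1]$, and $g_kf\delta_k=g_kfD=0$ on some $R[w_2]$. By periodicity, $g_kf\delta_k$ vanishes on every $k$-thread that meets $R[w_2]$. The other $k$-threads lie near or beyond the ends of $\pi_k(R)$, and it vanishes on them too if $w$ is large. Invertibility of $g_k$ gives $f\delta_k=0$.

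Now $E=\Psi D$ satisfies $fE=0$. It also satisfies $g_kE=0$ on $R[w_1]$, because $g_k\delta_j=0$ for $j\ne k$. The $g_k$ have no common factor, so the ideal they generate over $\mathbb{Q}$ contains a nonzero polynomial in $t_1$ alone and one in $t_2$ alone. These annihilate $E$ on some $R[w_3]$. Starting from a corner square, the two recurrences show that $E=0$ on $R[w_3]$.

Any nonzero entry of $E$ is therefore within $w_3$ of one side of $R$ and at distance at least $w$ from the adjacent sides. Suppose there is one near the top, the other sides being similar. Among those near the top, let $z$ be the lowest and, subject to that, the leftmost. Translate $\supp f$ so that the rightmost of its highest points lands on $z$. This translate lies in $R$ and contains no other nonzero entry, contradicting $fE=0$. This proves \eqref{eq:claim}.

We classify binary solutions by the value $\chi_0$ of $\chi$, for which there are $n^{O(1)}$ candidates. For each, find a rational solution $X^*$ of the linear system $fX=B$, $gX=B'$, $\chi(X)=\chi_0$, and discard $\chi_0$ if there is none. Put $X_0=\Psi X^*$ and $u^*=\Phi X^*$. The local equations are $u=u^*$ on the end threads and $fu_k=fu_k^*$ for every $k$.

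If $X$ is in the class, then \eqref{eq:claim} applied to $X-X^*$ shows that $u=\Phi X$ satisfies these equations and that $X=X_u$. Conversely, let $u$ satisfy them, and set $\delta=u-u^*$ and $D=\Sigma\delta$. Then $fD=0$. Moreover, $g_k\delta_k$ equals $g_kD$ on $R[w_1]$ and vanishes on the threads that miss $R[w_1]$. Hence $\Phi D=\delta$, so $\Psi D=0$ and $\chi(D)=0$. It follows that $X_u=X^*+D$ satisfies $fX_u=B$, $\chi(X_u)=\chi_0$, and $\Phi X_u=u$.
\end{proof}

From now on we fix one class, and all weightings $u,u',u''$ are integral and bounded by $M$.

\section{Sign changes}\label{sec:signs}

Let $Q\subseteq R$ be an axis-parallel rectangle of positive area. A weighting $u$ is \textit{admissible} if $X_u$ is binary on the lattice points of $Q$. A \textit{chord} is the intersection of $Q$ with a line of one of our $r$ directions. Each endpoint of a chord is a piecewise linear function of its position, with at most two pieces and with derivatives in a fixed finite set. In particular, changing the position by $\lambda$ moves the endpoints by $O(\lambda)$.

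For $j\ne k$, let $\Lambda_{kj}=\Z Nv_k+\Z Nv_j$. A $k$-thread and a $j$-thread intersect exactly when they lie in the same coset of $\Lambda_{kj}$. Two $k$-threads have the same \textit{type} if they lie in the same coset of $\Gamma_k=\bigcap_{j\ne k}\Lambda_{kj}$. There are $O(1)$ types. The vector $Nv_k$ is primitive in $\Gamma_k\subseteq N\Z^2$, so distinct threads of one type have distinct positions.

\begin{definition}
The \textit{moments} of $u$ on an interval $I\subseteq\pi_k(Q)$ are the numbers $\sum_Tu(T)\pi_k(T)^d$ for $0\le d\le r-2$. Here $T$ runs over the $k$-threads of one type with positions in $I$, and there is one sum for each type and each $d$.
\end{definition}

The moments on an interval can be written down with $O(\log n)$ bits. We will see that they determine the weights on that interval unless $X_u$ is constant along several threads. The reason is the following identity.

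\begin{lemma}\label{lem:schur}
Let $0=c_1<\dots<c_r$ be integers. There are nonzero polynomials $P_1,\dots,P_r$ in $\xi_1,\dots,\xi_{r-1}$, with nonnegative coefficients and degrees at most $rc_r$, such that
\[ \sum_{a=1}^r(-1)^aP_a\,\xi_j^{c_a}=0\qquad\text{for every }j. \]
\end{lemma}
\begin{proof}
Delete row $a$ from the $r\times(r-1)$ matrix $(\xi_j^{c_b})_{b,j}$. The determinant of what remains is $VP_a$, where $V$ is the Vandermonde determinant and $P_a$ is a Schur polynomial. Such a polynomial is nonzero and has nonnegative coefficients \cite[I.3 and I.5]{macdonald}. To obtain the identity, append a second copy of column $j$ to the original matrix, expand the vanishing determinant along it, and divide by $V$.
\end{proof}

\begin{example}
For $(c_1,c_2,c_3)=(0,1,3)$, the identity implies that every function $G(i,c)=\phi(i)+\psi(i+c)$ satisfies
\[ G(i+1,0)+G(i+2,0)+G(i,3)=G(i,1)+G(i+1,1)+G(i+2,1). \]
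If $G\ge0$ on the lines $c=0,3$ and $G\le0$ on the line $c=1$, then $G$ vanishes on all three.\hfill$\lozenge$
\end{example}

\begin{lemma}\label{lem:alternate}
There is a constant $C_1$ with the following property. Suppose admissible weightings $u,u'$ have the same moments on $I\subseteq\pi_k(Q)$ and differ on a $k$-thread $T$ with position in $I$.
\begin{enumerate}
\item[(a)] There are threads $T_1,\dots,T_r$ of the type of $T$, with increasing positions in $I$, on which $\delta=u-u'$ is nonzero and alternates in sign.
\item[(b)] For any such threads, let $\lambda=\pi_k(T_r)-\pi_k(T_1)$. Define the \emph{core} of $T_a$ as the set of points of $T_a\cap Q$ at distance at least $C_1\lambda$ from both ends of its chord. Then $X_u-X_{u'}=\operatorname{sign}\delta(T_a)$ on the core of $T_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) failed, some polynomial in the position, of degree at most $r-2$, would have the sign of $\delta$ on every thread of this type in $I$ with $\delta\ne0$. This contradicts the equality of the moments.

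For (b), complete $Nv_k$ to a basis $Nv_k,e$ of $\Gamma_k$ with $\pi_k(e)>0$, where $e$ is fixed once and for all. Choose $z_0\in T_1$ and write $[i,c]=z_0+iNv_k+ce$. Then $T_a=\{[i,c_a]:i\in\Z\}$ with $0=c_1<\dots<c_r\le\lambda$. For each $j\ne k$ there is an integer $s_j$ with $e-s_jNv_k\in\Z Nv_j$. The $s_j$ are distinct because the $v_j$ are nonparallel. Put $\phi_j(i)=\delta_j([i,0])$, so that $\delta_j([i,c])=\phi_j(i+s_jc)$. If $S$ denotes the shift $i\mapsto i+1$, then the functions $G_a(i)=\sum_{j\ne k}\delta_j([i,c_a])$ satisfy
\begin{equation}\label{eq:G}
G_a=\sum_{j\ne k}S^{s_jc_a}\phi_j.
\end{equation}
Substituting the operators $S^{s_j}$ for the variables in Lemma~\ref{lem:schur} gives
\begin{equation}\label{eq:ghost}
\sum_a(-1)^aP_aG_a=0.
\end{equation}
Each $P_a$ is now a nonzero Laurent polynomial in $S$ with nonnegative coefficients and exponents $O(\lambda)$.

By symmetry we may assume $(-1)^a\delta(T_a)\ge1$. At points of $T_a\cap Q$ we have $|\delta(T_a)+G_a|=|X_u-X_{u'}|\le1$, and therefore $(-1)^aG_a\le0$. Every core point occurs with a nonzero coefficient in some instance of \eqref{eq:ghost}. All the points in that instance are within $O(\lambda)$ of it, so they lie in $Q$ if $C_1$ is large. The instance is then a vanishing sum of nonpositive terms. Hence $G_a=0$ on the core, and $X_u-X_{u'}=\delta(T_a)$ there. This number is nonzero and lies in $\{0,\pm1\}$.
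\end{proof}

\section{Separation of two directions}\label{sec:separate}

It is convenient to use the language of communication complexity \cite{kushilevitz-nisan}. Suppose that in each direction a threshold position divides the lattice lines between two players, Alice and Bob. Each player sees the weights of $u$ on his or her own lines, and all other data are public. They exchange messages, each determined by the speaker's weights and the earlier messages. The players appear only in the analysis, so their computing power is unlimited.

A conversation is \textit{short} if it uses $O(\log n)$ bits. Announcing one weight, or the moments on one interval, takes a short conversation. A thread is \textit{settled} by a transcript if all admissible weightings with that transcript give it the same weight. Settled threads remain settled as the conversation continues.

Fix two directions $k\ne j$ and a coset $\Theta$ of $\Lambda_{kj}$. In this section we use the coordinates $(x,y)=(\pi_j,\pi_k)$. We call the $k$-threads in $\Theta$ \textit{rows} and the $j$-threads in $\Theta$ \textit{columns}, so every row meets every column. The chord at position $y$ is $\ell(y)\le x\le\rho(y)$. We write $|I|$ for the length of an interval.

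\begin{definition}
A \textit{block} of rows is an interval $I\subseteq\pi_k(Q)$ with integer endpoints and $|I|\le|\pi_k(Q)|/3$ whose lattice lines all belong to one player. It is \textit{soft} for $u$ if some admissible weighting has the same moments as $u$ on $I$ and differs from $u$ on a row in $I$. Otherwise it is \textit{rigid}. Blocks of columns are defined symmetrically.
\end{definition}

Softness depends only on the weights in the block, so its owner can recognize it. A soft block has positive length. For any $d>0$, the integers in a subinterval of $\pi_k(Q)$ of length $O(d)$ can be partitioned into $O(1)$ blocks of length less than $d$.

\begin{lemma}\label{lem:shadow}
Let $C$ be a sufficiently large constant and $I$ a block of rows. If $I$ is rigid, a short conversation settles the rows in $I$. If $I$ is soft, a short conversation settles the columns in
\[ \big[\ell(y)+C|I|,\ \rho(y)-C|I|\big]\qquad\text{for all }y\in I. \]
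The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
If $I$ is rigid, its owner says so and announces its moments.

Suppose $I$ is soft. Its owner picks the first admissible $u''$ that witnesses this, in some fixed order, and rows $T_1,\dots,T_r$ of one type on which $u-u''$ alternates. The owner announces these rows, their weights under $u$, and the signs of $u-u''$. By Lemma~\ref{lem:alternate}, the signs determine $X_u$ on the cores, since a difference of $\pm1$ determines both bits.

Let $u,u'$ be admissible weightings that produce this announcement, and now let $\delta=u-u'$. Use the notation $\lambda,\phi_j,G_a$ of Lemma~\ref{lem:alternate} and its proof, for this $\delta$ and the announced rows. We have $\delta(T_a)=0$, and $X_u=X_{u'}$ on the cores, so $G_a=0$ on the cores. Apply Cramer's rule to the first $r-1$ equations \eqref{eq:G}. It expresses $\Delta\phi_j$ as a combination of shifts of the $G_a$ by $O(\lambda)$, where $\Delta$ is the image of $VP_r$ under the substitution. This Laurent polynomial in $S$ has exponents $O(\lambda)$. It is nonzero because the $s_j$ are distinct and $P_r$ is nonzero with nonnegative coefficients.

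The sequence $\phi_j$ lists the values of $\delta$ on all the columns, in order. We have shown that it satisfies a nontrivial recurrence of order $O(\lambda)$, except within $O(\lambda)$ of the ends of the announced chords or beyond them.

Since $\lambda\le|\pi_k(Q)|/3$, one of $T_1,T_r$ has a position $y_*$ at distance at least $\lambda$ from both ends of $\pi_k(Q)$. Call this row $T$, and let $x_*$ be the midpoint of its chord. By the recurrence, there is a constant $C_2$ such that if $\delta$ vanishes on the columns in $J=[x_*-C_2\lambda,x_*+C_2\lambda]$, then it vanishes on those in $[\ell(y_*)+C_2\lambda,\rho(y_*)-C_2\lambda]$. For large $C$, this range contains all the intervals in the statement.

It remains to settle $J$. We may assume that one of the intervals in the statement is nonempty, so that $\rho(y_*)-\ell(y_*)\ge C\lambda$. For large $C$, the box $J\times[y_*-\lambda,y_*+\lambda]$ then lies in $Q$, and its points on $T$ belong to the core of $T$. The players cut $J$ into $O(1)$ intervals of length at most $\varepsilon\lambda$ and announce the moments on each. Suppose $u,u'$ agree on these moments but differ on a column in $J$. Lemma~\ref{lem:alternate} gives a column in $J$ on whose core $X_u\ne X_{u'}$. If $\varepsilon$ is a small enough constant, this core contains the point where the column meets $T$. But $X_u=X_{u'}$ at that point, a contradiction.
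\end{proof}

Lemma~\ref{lem:shadow} misses a region near the boundary of $Q$. The next lemma removes this loss by choosing the soft blocks extremally. A \textit{strip} of direction $k$ is a set $Q\cap\pi_k^{-1}(I)$, for an interval $I\subseteq\pi_k(Q)$. It is \textit{settled} if the rows in $I$ are settled, and similarly for direction $j$. It is \textit{$K$-narrow} if $|I|$ is at most $K$ times the length of its shortest chord of direction $k$.

\begin{lemma}\label{lem:cover}
Let $K$ be a constant. For any $K$-narrow strip of direction $k$, there is a short conversation after which the strip is covered by $O(1)$ settled strips of directions $k$ and $j$. These strips are determined by the transcript.
\end{lemma}
\begin{proof}
Cut the strip into $O(1)$ pieces and treat each in turn. We may thus assume that $\ell$ and $\rho$ are linear on $I=[y_0,y_1]$, that the lattice lines in $I$ have one owner, that $|I|\le|\pi_k(Q)|/3$, and that $|I|$ is as small a constant fraction of the shortest chord as we please. Let $x_*$ be the midpoint of the chord at $y_0$. By symmetry it suffices to cover the part $x\le x_*$.

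Reflecting $y$ if necessary and making an affine change of $x$, we may assume that $\ell(y)=0$ or $\ell(y)=y$ on $I$. The scale factor comes from a fixed finite set, so Lemma~\ref{lem:shadow} still holds with some constant $C$. Since $I$ is small,
\[ \ell(y)+C|I|\le x_*\le\rho(y)-C|I|\qquad\text{for all }y\in I. \]

If no block in $I$ is soft, the players settle all the rows in $I$ and stop. Otherwise the owner chooses a soft block $I'\subseteq I$ and an endpoint $y'$ of $I'$ that minimize $h=\ell(y')+C|I'|$. The players settle the columns in $[h,x_*]$. It remains to cover
\[ \Omega=\{(x,y):y\in I,\ \ell(y)\le x\le h\}. \]
By minimality,
\begin{equation}\label{eq:rigid}
\text{a block $I''\subseteq I$ is rigid if $\ell(y)+C|I''|<h$ for some $y\in I''$.}
\end{equation}

\textit{Case 1: $\ell(y)=0$.} Partition the integers in $[0,h]$ into $O(1)$ blocks of columns. If all of them are rigid, settling them covers $\Omega$. Otherwise a soft one settles the rows in $[y_0+Ch,y_1-Ch]$, because $[0,h]\times I\subseteq Q$. The rest of $I$ consists of at most two intervals of total length at most $2Ch$. Its integers can be partitioned into $O(1)$ blocks of length less than $h/C$. These are rigid by \eqref{eq:rigid}, and the players settle them.

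\textit{Case 2: $\ell(y)=y$.} For any $a<h$, a short conversation settles the rows in $I\cap[a,(a+h)/2]$. Indeed, blocks of length less than $(h-a)/(2C)$ in this interval are rigid by \eqref{eq:rigid}. The players first do this with $a=y_0$, which settles the rows of $I$ up to $a_0=(y_0+h)/2$.

For $x\in[y_0,h]$, the chord of direction $j$ at position $x$ contains all the points with $y_0\le y\le\min(x,y_1)$. Let $J\subseteq[y_0,h]$ be a soft block of columns with $C|J|\le a_0-y_0$. By Lemma~\ref{lem:shadow}, it can be used to settle the rows in $[a_0,\tau(J)]$, where
\[ \tau(J)=\min(\max J,\,y_1)-C|J|<h. \]
Each player reports a best such block among his or her own, if there is one. Let $a_1$ be the largest of $a_0$ and all the values $\tau(J)$. The players settle the rows of $I$ up to $a_1$, and then, as before, up to $a_2=(a_1+h)/2$. If $a_2\ge y_1$, we are done.

Otherwise, every block of columns $J\subseteq[a_2,h]$ with $C|J|<a_2-a_1$ is rigid. Indeed, $a_2-a_1\le a_0-y_0$, so a soft one would have been a candidate with $\tau(J)>a_1$. Since $h-a_2=a_2-a_1$, the players can settle the columns in $[a_2,h]$ using $O(1)$ rigid blocks. Every point of $\Omega$ has $y\le a_2$ or $x\ge y>a_2$, so $\Omega$ is covered.
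\end{proof}

\section{Completion of partial matrices}\label{sec:completion}

The algorithm imposes the conditions on $u$ one at a time. We first choose an order for the conditions and an order for the variables. Write $R=[0,W_0]\times[0,H_0]$.

Consider the increasing chain of rectangles that begins with the squares $[i,W_0-i]^2$, for $i=\lceil W_0/2\rceil-1,\dots,0$, and continues with $[0,W_0]\times[0,i]$, for $i=W_0+1,\dots,H_0$. The first has at most nine lattice points, and each of the others lies within distance $\sqrt2$ of its predecessor. The \textit{entry condition} at $z$ requires $X_u(z)\in\{0,1\}$ if $A(z)=\ast$, and $X_u(z)=A(z)$ otherwise. We list the local equations first, and then the entry conditions in the order in which their points appear in the chain.

The corners of these rectangles lie on the two paths
\[ \gamma_1(\kappa)=(\min(\kappa,W_0),\kappa),\qquad\gamma_2(\kappa)=(\max(W_0-\kappa,0),\kappa),\qquad0\le\kappa\le H_0. \]
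A line of nonpositive slope that meets $R$ crosses $\gamma_1$ exactly once, and a line of positive slope that meets $R$ crosses $\gamma_2$ exactly once. The parameter $\kappa$ of the crossing is the \textit{height} of the line. In each nonvertical direction, height is a monotone bi-Lipschitz function of position. We order the lattice lines of our $r$ directions that meet $R$ by putting the vertical ones first, from left to right, and then the rest by height, with ties broken arbitrarily.

\begin{lemma}\label{lem:order}
Let $Q$ be a rectangle in the chain, let $k\ne j$ be nonvertical directions, and let $\theta\in\mathbb{R}$. Consider the points of $Q$ whose line of direction $k$ has height less than $\theta$ and whose line of direction $j$ has height greater than $\theta$. They are covered by $O(1)$ strips of directions $k$ and $j$, each $O(1)$-narrow.
\end{lemma}
\begin{proof}
Let $Q$ have width $W$ and vertical range $[\kappa_0,\kappa_1]$. Its corners are the points $\gamma_i(\kappa_0)$ and $\gamma_i(\kappa_1)$, and the paths between them stay in $Q$. So the nonvertical lines that meet $Q$ are those with heights in $[\kappa_0,\kappa_1]$, and we may assume $\kappa_0<\theta<\kappa_1$. A horizontal chord has length $W$. A slanted chord of height $\kappa$ has length within a constant factor of $\min(\kappa-\kappa_0,\kappa_1-\kappa,W)$.

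Two nonvertical lines that cross in $Q$ have heights within $O(W)$ of each other. Thus both lines through a point under consideration have heights within $O(W)$ of $\theta$. If one direction is horizontal, a single narrow horizontal strip suffices.

Suppose both are slanted. Assume $\theta-\kappa_0\le\kappa_1-\theta$; the other case is the same with top and bottom, and $k$ and $j$, exchanged. Put $s=\min(\theta-\kappa_0,W)$, and let $\varepsilon$ be a small constant. The relevant lines of direction $k$ have heights in $[\theta-O(s),\theta]$. Those of height at least $\kappa_0+\varepsilon s$ have chords of length at least a constant times $s$, so they lie in one narrow strip.

The remaining points lie within $O(\varepsilon s)$ of the bottom corner that direction $k$ cuts off. If the two slopes have the same sign, the line of direction $j$ through such a point has height $\kappa_0+O(\varepsilon s)<\theta$, so no points remain. If the signs are opposite, the lines of direction $j$ that pass this close to the corner have chords of length at least a constant times $W$. They form a second narrow strip.
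\end{proof}

\begin{proposition}\label{prop:rank}
Let $F(u)\in\{0,1\}$ indicate whether $u$ satisfies a given initial segment of the list of conditions. Give an initial segment of the lines to Alice and the rest to Bob. Regard $F$ as a matrix with rows indexed by Alice's weights and columns by Bob's. Over every field, this matrix has rank $n^{O(1)}$.
\end{proposition}
\begin{proof}
Choose $\theta\in[0,H_0]$ so that Alice's nonvertical lines have height at most $\theta$ and Bob's have height at least $\theta$. In each nonvertical direction, the threshold is the position at height $\theta$. The players begin by announcing all weights within a large constant distance of the threshold in each direction.

If the segment does not include all the entry conditions of the first square, the players also announce the weights of all threads through that square, and stop. Otherwise let $Q$ be the last rectangle all of whose entry conditions are included. Every $u$ with $F(u)=1$ is admissible for $Q$. For each ordered pair $k\ne j$, take the narrow strips of Lemma~\ref{lem:order}. If one of the two directions is vertical, take instead $Q$ itself, which is a narrow vertical strip. The players apply Lemma~\ref{lem:cover} to each of these strips and each coset of $\Lambda_{kj}$. For each resulting strip, they then announce all weights in its direction within a large constant distance of its two edges. The whole conversation is short.

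Let $u,u'$ have the same transcript, with $F(u)=F(u')=1$. We claim that among the threads involved in any one condition of the segment, those on which $u$ and $u'$ differ all belong to one player. A local equation that involves both players involves only announced weights. The same is true of the entry conditions if the players stopped early.

In the remaining case, suppose $u$ and $u'$ differ on a $k$-thread of Alice and a $j$-thread of Bob, both passing through a point $z$ whose condition is included. Choose $z'\in Q$ within $\sqrt2$ of $z$. Neither thread is near its threshold, so the corresponding lines through $z'$ lie strictly on the same sides of the thresholds. Hence $z'$ lies in one of the narrow strips for $(k,j)$, and therefore in a settled strip for the coset $z+\Lambda_{kj}$. The position of one of the two threads is then in the interval of that strip or within $O(1)$ of it. This thread is settled, a contradiction.

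By the claim, the weighting that combines Alice's part of $u$ with Bob's part of $u'$ satisfies every condition in the segment. It also has the same transcript, by induction on the messages. So the weightings with $F=1$ and a given transcript form a Cartesian product, whose indicator matrix has rank at most one. The matrix $F$ is the sum of these indicators over $n^{O(1)}$ transcripts.
\end{proof}

The last step is the standard minimization of weighted automata, or algebraic branching programs \cite{schutzenberger,nisan}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:normal}, it suffices to count the weightings that satisfy all the conditions for one class. There are at most $2^{mn}$ of them. By the Chinese remainder theorem, it suffices to count modulo each of the first $mn+1$ primes. Fix such a prime $p$.

There are $L=O(n)$ lines. Let $\omega_i\in\{-M,\dots,M\}^N$ be the vector of weights on the $i$th line; it has $n^{O(1)}$ possible values. A \textit{representation} of a function $F$ is a table of matrices $U_i(\omega)\in\mathbb{F}_p^{d_{i-1}\times d_i}$, with $d_0=d_L=1$, such that
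\[ F(\omega_1,\dots,\omega_L)=U_1(\omega_1)\cdots U_L(\omega_L). \]
Its \textit{width} is $\max_i d_i$. A single condition involves $O(1)$ lines, so its indicator has a representation of polynomial width that simply remembers their weights. A product of two functions is represented by taking Kronecker products.

Any representation can be minimized in time polynomial in its size. Sweeping from left to right, replace the $i$th intermediate space by the span of the prefix products $U_1(\omega_1)\cdots U_i(\omega_i)$. A basis for each span is computed from the previous one by Gaussian elimination. Then do the same with suffix products, from right to left. After the two sweeps, both the prefixes and the suffixes span at every cut. Hence $d_i$ equals the rank of $F$ across the $i$th cut.

Start with the constant function $1$. Multiply by the indicators of the conditions in order, minimizing after each multiplication. By Proposition~\ref{prop:rank}, every minimized representation has width at most one fixed polynomial in $n$. The whole computation therefore takes polynomial time. For the final representation, the required count modulo $p$ is
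\[ \Big(\sum_\omega U_1(\omega)\Big)\cdots\Big(\sum_\omega U_L(\omega)\Big).\qedhere \]
\end{proof}

The same algorithm finds a solution closest to a given binary image. The Hamming distance from $X_u$ to that image is an affine function of $u$ whose linear coefficients are polynomially bounded integers. The condition that it take a given value has a representation of polynomial width, which stores the running sum, and we impose this condition last.

\section{Higher dimensions and variable windows}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Both problems are in NP. We reduce from 3SAT and from exact cover, respectively \cite{karp}.

(a) Complementing the entries with odd coordinate sum turns the problem into the one for the balanced filter $f=(1-t_1)(1-t_2)(1-t_3)$. We will construct an integer array $Y$ on $\{0,\dots,n\}^3$ and ask for a binary $X$ with $fX=fY$. Call the coordinate values $0$ and $1$ \textit{small}. At points with at least two small coordinates, let $Y\in\{0,1\}$ be the parity of the coordinate sum. These points are covered by blocks on which $fY=\pm4$, which forces $X=Y$ there. Consequently $D=X-Y$ satisfies
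\[ D(i,j,k)=D(0,j,k)+D(i,0,k)+D(i,j,0). \]
At points with exactly one small coordinate, let $Y=0$. A solution now amounts to a bit on each axis-parallel line of $\{2,\dots,n\}^3$, subject to the condition that at each point $z$ of this cube, $Y(z)$ plus the three bits through $z$ equals $0$ or $1$.

Regard each plane $z_i=c$ of this cube as a vertex of color $i\in\Z/3\Z$. A line is the intersection of planes of colors $i$ and $i+1$, and we regard it as an arc from the first to the second. Two lines meet exactly when the head of one is the tail of the other. Three lines have a common point exactly when they form a directed triangle.

Given a 3CNF formula, choose an arc for each variable and a directed triangle for each clause, all vertex-disjoint. Match the three literals of each clause with the arcs of its triangle. For a literal matched with $L_0$, join the head of $L_0$ to the tail of its variable's arc by a directed path through new vertices. This gives consecutive arcs $L_0,L_1,\dots,L_s$, where $L_s$ is the variable's arc. The colors constrain $s$ only modulo $3$. We take $3\le s\le8$, even for a positive literal and odd for a negative one. We also take $n$ large enough to leave the planes $z_i=n$ unused. The chosen lines meet only at the clause points and at the points $L_{i-1}\cap L_i$.

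Set $Y=1$ at the points of $\{2,\dots,n\}^3$ on no chosen line. Every unchosen line contains such a point, so its bit must be $0$. Set $Y=-1$ at the clause points and at $L_{i-1}\cap L_i$ for even $i$, and set $Y=0$ at all remaining points. The conditions say that each clause triangle has one or two bits equal to $1$, and that the bits of $L_{i-1}$ and $L_i$ sum to at most $1$ for odd $i$ and to at least $1$ for even $i$.

If $L_0$ has bit $1$, the bits along its path alternate, so its literal is true. Thus every solution gives a satisfying assignment. Conversely, given a satisfying assignment, alternate the bits backward from each $L_s$ to $L_1$. In each clause, put a $1$ on exactly one arc whose literal is true. All the conditions then hold.

(b) Let $S_1,\dots,S_q\subseteq\{1,\dots,p\}$. For $x\in\{0,1\}^q$, define a matrix $X^x$ with $2p$ rows and $2q$ columns by
\[ \big(X^x(i,c),\,X^x(i,c+q)\big)=\begin{cases}(0,\,x_c)&\text{if $i$ is odd,}\\(x_c,\,0)&\text{if $i=2e$ and $e\in S_c$,}\\(0,\,1-x_c)&\text{if $i=2e$ and $e\notin S_c$,}\end{cases} \]
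for $1\le c\le q$. Prescribe the displayed zeros. A $2\times q$ scan is specified by its first column and the differences between adjacent entries in each row. For $X^x$ these differences do not depend on $x$, and we require them of the solution. A binary completion with these differences is determined by its first row, so it equals some $X^x$. The first column of the scan of $X^x$ lists the numbers $\sum_{c:\,e\in S_c}x_c$. Requiring all of them to equal $1$ says that $x$ selects an exact cover.
\end{proof}

We end with two comments. The essential use of the binary alphabet is in Lemma~\ref{lem:alternate}, where a nonzero change in one weight already uses up the whole range of an entry. Babenko's hardness result shows that the algorithm cannot extend to arbitrary bounds on the entries unless $\mathrm{P}=\mathrm{NP}$. Also, the exponent in our running time is large and depends on $f$. We do not know whether it can be made independent of $f$.

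\begin{thebibliography}{99}

\bibitem{babenko}
Maxim Babenko, {\em On a problem posed by Maurice Nivat}, arXiv:math/0609230 (2006).

\bibitem{barnoy}
Amotz Bar-Noy, Toni B\"ohnlein, Zvi Lotker, David Peleg, and Dror Rawitz, {\em The generalized microscopic image reconstruction problem}, Proceedings of ISAAC 2019.

\bibitem{bfr}
Daniela Battaglino, Andrea Frosini, and Simone Rinaldi, {\em Planar configurations induced by exact polyominoes}, IWCIA 2011, Lecture Notes in Computer Science, vol.~6636, Springer, 2011, pp.~275--283.

\bibitem{dillon}
Travis Dillon, {\em An inverse problem for the collapsing sum}, arXiv preprint (2020).

\bibitem{frosini-nivat}
Andrea Frosini and Maurice Nivat, {\em Binary matrices under the microscope: A tomographical problem}, Theoretical Computer Science {\bf 370} (2007), 201--217.

\bibitem{ggp}
Richard Gardner, Peter Gritzmann, and Dieter Prangenberg, {\em On the computational complexity of reconstructing lattice sets from their X-rays}, Discrete Mathematics {\bf 202} (1999), 45--71.

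\bibitem{greenfeld-tao}
Rachel Greenfeld and Terence Tao, {\em The structure of translational tilings in $\Z^d$}, Discrete Analysis (2021), Paper No.~16.

\bibitem{kari-szabados}
Jarkko Kari and Michal Szabados, {\em An algebraic geometric approach to Nivat's conjecture}, Information and Computation {\bf 271} (2020), 104481.

\bibitem{karp}
Richard Karp, {\em Reducibility among combinatorial problems}, Complexity of Computer Computations, Plenum, 1972, pp.~85--103.

\bibitem{kushilevitz-nisan}
Eyal Kushilevitz and Noam Nisan, {\em Communication complexity}, Cambridge University Press, 1997.

\bibitem{macdonald}
Ian Macdonald, {\em Symmetric functions and Hall polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{nisan}
Noam Nisan, {\em Lower bounds for non-commutative computation}, Proceedings of STOC 1991, pp.~410--418.

\bibitem{nivat}
Maurice Nivat, {\em Sous-ensembles homog\`enes de $\Z^2$ et pavages du plan}, Comptes Rendus Mathematique {\bf 335} (2002), 83--86.

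\bibitem{schutzenberger}
Marcel-Paul Sch\"utzenberger, {\em On the definition of a family of automata}, Information and Control {\bf 4} (1961), 245--270.

\end{thebibliography}

\end{document}
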